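# How many Bagidis ranks does a continuous regression operator need? Lower bounds for predicting from noisy curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bagidis semimetric compares curves of length $N$ rank by rank, through their bottom-up unbalanced Haar expansions. Timmermans, Delsol and von Sachs showed that the associated kernel estimator converges at a $K$-dimensional rate when the regression operator is a Hölder function of $K$ ranks. We ask how small $K$ can be when the operator is also continuous in the usual sense, as it is under additive Gaussian noise. On the space of centred curves, of dimension $D=N-1\ge2$, a continuous function of the first $K$ ranks is constant as soon as $N\ge 5K+6$, whereas non-constant examples exist for $K=\lceil N/2\rceil$. A non-constant $C^1$ operator depends on every rank. For fixed $N$ and a regular design of full support, we deduce lower bounds on the unweighted mean integrated square error, uniformly in the weights and the bandwidth. The bound is of order $n^{-4/(D+4)}$ for every bounded non-constant $C^1$ operator. It becomes $n^{-3/(D+3)}$ if the gradient at the zero curve does not vanish and the balance parameter stays away from zero. Both rates are attained up to logarithms. In the second case, for bounded signals in Gaussian noise, the best tuned Bagidis estimator is polynomially slower than the one based on the Euclidean distance.

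*Keywords:* functional data, nonparametric regression, semimetric, unbalanced Haar wavelet, lower bound, curse of dimensionality

## 1. Introduction

In nonparametric functional regression, the semimetric is responsible for reducing the dimension [1]. The Bagidis semimetric of Timmermans and von Sachs [2] expands each curve in its own wavelet basis, ordered so that the first ranks describe the main patterns. Two curves are then compared rank by rank, with a weight attached to each rank.

Timmermans, Delsol and von Sachs [3] proved that, with $K$ non-zero weights, the kernel estimator reaches the pointwise rate $(\log n/n)^{\beta/(2\beta+K)}$. They also justified choosing the weights by cross-validation; see further [4]. Their rate requires the regression operator to be $\beta$-Hölder for the semimetric, and hence to be determined by the $K$ retained ranks. They suggest that $K\ll N$ may be realistic when the curves have few significant features.

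We examine the limits of this dimension reduction. When curves are observed with Gaussian noise, as in the simulations of [3], the regression operator is smooth on the whole Euclidean space. We prove that a non-constant smooth operator needs all the ranks, however few features the underlying curves have. Even continuity alone rules out a description by the first $K$ ranks, unless $K$ is proportional to $N$. The resulting risk bounds are not minimax statements: they hold for each individual operator.

Several earlier results give points of comparison. For linear index models, a cross-validated kernel estimator does achieve a low-dimensional rate (Conn and Li [5]). Dym, Lawrence and Siegel [6] proved that data-dependent normalizations under a group action often cannot preserve the continuity of all functions. Here no group acts, and the conclusion is that only constants remain continuous. The bottom-up transform is Ward's clustering with an order constraint, whose non-monotone behaviour is studied by Randriamihamison, Vialaneix and Neuvial [7]. To our knowledge, the continuous functions of its output have not been studied, and no lower bound for regression with Bagidis has been published.

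Section 2 sets out the framework. Section 3 states the results and the ideas behind them. Section 4 applies them to the models of [3]. The proofs are in Appendix A.

## 2. Statistical framework

Rank $0$ of the expansion only records the mean of the curve, and the default weights of [3] discard it. We therefore work on
$$\mathcal F=\Big\{x\in\mathbb R^N:\ \sum_t x_t=0\Big\},\qquad D=\dim\mathcal F=N-1\ge2,$$
with its Euclidean norm $|\cdot|$. Continuity and differentiability always refer to this norm.

### 2.1. The bottom-up unbalanced Haar expansion

*Cuts and contrasts.* The jump of $x$ at $i\in\{1,\dots,D\}$ is $x_{i+1}-x_i$. A set $J\subseteq\{1,\dots,D\}$ of *cuts* divides the grid into $|J|+1$ blocks. Let $\Sigma_J\subseteq\mathcal F$ be the space of curves that are constant on these blocks. The orthogonal projection $\Pi_J$ onto $\Sigma_J$ averages a curve over each block. If $i\in J$ separates a left block $L$ from a right block $R$, put
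$$\psi_i^J=\sqrt{\frac{|L||R|}{|L|+|R|}}\Big(\frac{\mathbf 1_R}{|R|}-\frac{\mathbf 1_L}{|L|}\Big),\qquad c_i^J(x)=\langle x,\psi_i^J\rangle .$$
On $\Sigma_J$, the *contrast* $c_i^J$ is a positive multiple of the jump at $i$, so the contrasts are linear coordinates on $\Sigma_J$. For $y\in\Sigma_J$ we have $\Pi_{J\setminus i}\,y=y-c_i^J(y)\psi_i^J$. A cut is *minimal* for $(J,x)$ if it minimizes $|c_i^J(x)|$ over $i\in J$.

*The algorithm.* The transform of Fryzlewicz [8] starts from $J_D=\{1,\dots,D\}$. For $k=D,\dots,1$, it selects a cut $b^k$ that is minimal for $(J_k,x)$ and sets
$$\psi^k(x)=\psi^{J_k}_{b^k},\qquad d^k(x)=\langle x,\psi^k(x)\rangle,\qquad J_{k-1}=J_k\setminus b^k .$$
Ties are broken by any fixed measurable rule. The vectors $\psi^k(x)$ form an orthonormal basis of $\mathcal F$. The pair $(b^k,d^k)$ consists of the breakpoint and the detail of rank $k$.

*Generic curves.* Let $\mathcal T$ be the union of the finitely many hyperplanes $\{c_i^J=\pm c_j^J\}$, $i\ne j\in J$. Curves outside $\mathcal T$ are called *generic*. The connected components of $\mathcal F\setminus\mathcal T$ are open convex cones, and the basis is constant on each of them.

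### 2.2. The semimetric and the estimator

For weights $w_k\ge0$ and a balance parameter $\lambda\in[0,1]$, the Bagidis semimetric is
$$d^B(x,x')=\sum_{k=1}^D w_k\Big(\lambda|b^k(x)-b^k(x')|^2+(1-\lambda)|d^k(x)-d^k(x')|^2\Big)^{1/2}.$$
Let $(\chi_i,Y_i)_{i\le n}$ be independent copies of $(\chi,Y)$, and let $r(x)=\mathbb E(Y\mid\chi=x)$. Given a kernel $\kappa$ and a parameter $H=(h,\lambda,w)$ with $h>0$, set
$$\Delta(x,x')=\kappa\big(d^B(x,x')/h\big),\qquad \hat r_H(x)=\frac{\sum_i Y_i\Delta(x,\chi_i)}{\sum_i\Delta(x,\chi_i)},$$
with $0/0=0$. We use the unweighted risk
$$MISE(H)=\int\mathbb E\big(\hat r_H(x)-r(x)\big)^2\,dP_\chi(x).$$

### 2.3. Noisy curves have continuous regression operators

Suppose that $\chi=S+Z$, where the noise $Z$ is independent of $(S,Y)$ and has a bounded, positive, continuous density $\varphi$ on $\mathcal F$. If $Y$ is integrable, then
$$r(x)=\frac{\mathbb E\,Y\varphi(x-S)}{\mathbb E\,\varphi(x-S)}. \tag{2.1}$$
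By dominated convergence, $r$ is continuous. It is $C^1$ if $\varphi$ has a bounded continuous gradient. This holds however sharp the patterns of $S$ are.

## 3. The main results

### 3.1. The ranks on which a continuous operator depends

A continuous function $r:\mathcal F\to\mathbb R$ *ignores* rank $k$ if every generic $x$ is the centre of a ball in which $r$ is constant along segments parallel to $\psi^k(x)$. Otherwise $r$ *uses* rank $k$.

If $r$ equals almost everywhere a function of all the breakpoints and of the details other than $d^k$, then by continuity it ignores rank $k$. The same is true if $w_k=0$ and the Hölder condition of [3],
$$|r(x)-r(x')|\le C_x\,d^B(x,x')^\beta\quad\text{for all }x', \tag{3.1}$$
holds at almost every $x$.

**Theorem 1.**

*(i) If $N\ge5K+6$, every continuous function on $\mathcal F$ that ignores all ranks $k>K$ is constant.*

*(ii) Let $N\ge4$ and $K=\lceil N/2\rceil$. There is a bounded non-constant Lipschitz function on $\mathcal F$ that depends only on $(b^k,d^k)_{k\le K}$. It satisfies (3.1) everywhere, with $\beta=1$, whenever $w_1,\dots,w_K>0$ and $0<\lambda<1$.*

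*(iii) Every non-constant $C^1$ function on $\mathcal F$ uses all $D$ ranks.*

Discontinuity of the expansion does not by itself explain (i). The $K$ largest coefficients in a fixed basis, with their positions, also vary discontinuously. Yet the sum of their squares is continuous and non-constant. Note too that (i) has to concern the leading ranks, since $|d^D(x)|=\min_i|x_{i+1}-x_i|/\sqrt2$ is continuous.

The proof of (i) uses ties. Near a cut between two blocks of length at least three, we build a two-parameter family of curves on which the algorithm can proceed in two ways. Each way retains one linear combination of the parameters, and the two combinations are independent. A continuous $r$ must agree on both outcomes, so it cannot depend on the height of the jump. An extremal argument then spreads this local invariance to the whole space. It moves along a direction that keeps all minimal contrasts tied, a device borrowed from least angle regression [9].

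### 3.2. Lower bounds for the rate of convergence

We make the following assumptions.

*About the design.* (A1) The curve $\chi$ has a continuous positive density $f$ on $\mathcal F$. Its orthogonal projection on each non-zero subspace has a bounded density.

*About the response.* (A2) The operator $r$ is bounded, continuous and non-constant, and $0<\sigma_0^2\le\operatorname{Var}(Y\mid\chi)\le\sigma_1^2<\infty$.

*About the kernel.* (A3) The function $\kappa:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and is positive at some positive point.

**Theorem 2.** *Assume (A1)–(A3). The following bounds hold for all $n\ge1$, with constants $c>0$ that depend on neither $n$ nor $H$.*

*(i) If $M=\lfloor D/5\rfloor\ge1$, then $MISE(H)\ge c\,n^{-4/(M+4)}$ for every $H$ with $w_1\ge\dots\ge w_D$.*

*(ii) If $r$ is $C^1$, then $MISE(H)\ge c\,n^{-4/(D+4)}$ for every $H$. If in addition some weight is zero, then $MISE(H)\ge c$.*

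*(iii) Fix $\lambda_0\in(0,1)$. If $r$ is $C^1$ and $\nabla r(0)\neq0$, then $MISE(H)\ge c\,n^{-3/(D+3)}$ for every $H$ with $\lambda\ge\lambda_0$.*

The rate in (ii) is the usual one for kernel smoothing in dimension $D$. The further loss in (iii) comes from the classical boundary bias of local averages [10]. The design has no boundary here, but the semimetric creates one wherever the basis changes. With a common bandwidth $h$, this gives a bias of order $h$ on a set of probability of order $h$. The proof shows that no choice of unequal weights removes this effect.

### 3.3. Sharpness of the exponents

*About the Gaussian model.* Let
$$\chi=S+\sigma Z,\qquad Y=T+\epsilon. \tag{3.2}$$
Here $(S,T)$ is bounded in $\mathcal F\times\mathbb R$, $\sigma>0$, $Z$ is standard Gaussian on $\mathcal F$, and $\epsilon$ is centred with finite positive variance. The variables $(S,T)$, $Z$ and $\epsilon$ are independent. Write $\operatorname{Cov}_0$ for covariance under the law of $(S,T)$ reweighted proportionally to $\exp(-|S|^2/2\sigma^2)$. By (2.1), $\nabla r(0)=\sigma^{-2}\operatorname{Cov}_0(T,S)$.

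**Theorem 3.** *Assume (A3), and let $n\ge2$.*

*(i) In model (3.2), suppose that $\operatorname{Cov}_0(T,S)\ne0$, and fix $\lambda_0\in(0,1)$. Then*
$$c\,n^{-3/(D+3)}\le\inf_{H:\,\lambda\ge\lambda_0}MISE(H)\le C\,n^{-3/(D+3)}(\log n)^{D/2}.$$
*With the Euclidean distance in place of $d^B$, a suitable bandwidth gives a risk of at most $C\,n^{-4/(D+4)}(\log n)^{D/2}$.*

*(ii) There is a model satisfying (A1) and (A2), with $r$ infinitely differentiable, in which $\inf_H MISE(H)\le C\,n^{-4/(D+4)}(\log n)^{D/2}$.*

## 4. Applications and discussions

### 4.1. Other estimators and other semimetrics

Let $\mathcal K$ be a set of ranks that omits a rank used by $r$. Under (A1) and (A2), consider any predictor that sees the new curve only through $(b^k,d^k)_{k\in\mathcal K}$. Its risk is at least
$$\mathbb E\operatorname{Var}\big(r(\chi)\mid (b^k(\chi),d^k(\chi))_{k\in\mathcal K}\big).$$
This quantity is positive, since otherwise $r$ would ignore the omitted rank. Changing the estimator therefore does not restore consistency.

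Nor can the leading ranks be compared in a more stable way, for instance by matching them optimally. Let $N\ge5K+6$, and let $\delta$ be a continuous semimetric on $\mathcal F$ that depends only on the first $K$ ranks of its arguments. By Theorem 1(i), $x\mapsto\delta(x,x')$ is constant. It vanishes at $x'$, so $\delta\equiv0$.

### 4.2. The four simulated models of [3]

These models have $N=21$, Gaussian noise, and signals $S=S_0+A(e_\tau-e_{\tau+1})$, where $(e_t)$ is the canonical basis and $S_0\in\mathcal F$ is fixed. The signals sum to zero, so centring the curves loses no information and yields (3.2). The vectors $e_t-e_{t+1}$ are linearly independent, so a linear form can be prescribed freely on them.

In Models 1 and 4, $A$ is a non-zero constant and $T=\tau$. The form with values $t$ sends $\operatorname{Cov}_0(T,S)$ to $A\operatorname{Var}_0(\tau)\ne0$.

In Models 2 and 3, $S_0=0$ and $T$ equals $A$ or $A+\tau$, with $\tau$ fixed or drawn independently of $A$. Reweighting preserves independence, because $|S|^2=2A^2$. The form with values $1$ sends $\operatorname{Cov}_0(T,S)$ to $\operatorname{Var}_0(A)>0$.

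Theorem 3 thus applies to all four models. With $w_0=0$ and $\lambda\ge\lambda_0$, the best Bagidis risk is $n^{-3/23+o(1)}$, while the Euclidean distance between centred curves achieves $n^{-1/6+o(1)}$. For comparison, the rate of [3] with $\beta=1$ and two ranks would correspond to a squared error of about $n^{-1/2}$. The hypothesis (3.1) behind that rate cannot hold almost everywhere in these models.

These statements concern fixed $N$ and large $n$, and the constants may be very small when the noise is weak. They are compatible with the good small-sample performance reported in [3].

## Conclusion

For non-constant operators that are continuous on all of $\mathcal F$, the number of leading ranks needed is proportional to $N$. For non-constant $C^1$ operators, every rank is needed. In the setting of Theorem 3(i), the optimally tuned semimetric is asymptotically worse than the Euclidean distance.

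Two questions remain open. Theorem 1 places the critical proportion of leading ranks between $1/5$ and $1/2$, without determining it. And when $\lambda$ may be zero or tend to zero, we prove only the lower bound $n^{-4/(D+4)}$.

## Appendix A. Proofs

The positive constants $c$ and $C$ may vary between occurrences. They never depend on $n$ or $H$.

### A.1. Proof of Theorem 1

The first lemma contains a signed form of the classical update rule for Ward's linkage (see [7]).

**Lemma 4.** *(a) Let $i\ne j$ belong to $J$. If they are the two ends of a block of length $q$, whose neighbours have lengths $p$ and $e$, put*
$$\rho=\sqrt{\frac{pe}{(p+q)(q+e)}}\in(0,1).$$
*Otherwise put $\rho=0$. Then $\langle\psi_i^J,\psi_j^J\rangle=-\rho$ and*
$$c_j^{J\setminus i}=\frac{c_j^J+\rho\,c_i^J}{\sqrt{1-\rho^2}}. \tag{A.1}$$

*(b) Suppose that the set of non-zero jumps of $y$ is exactly $J\neq\emptyset$. Then, for $x$ in a neighbourhood of $y$, we have $J_{|J|}(x)=J$, and $|d^k(x)|$ is bounded away from zero for $k\le|J|$.*

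*Proof.* (a) The inner product is a direct computation. If $\rho=0$, removing $i$ leaves the wavelet at $j$ unchanged. Otherwise, consider the plane of centred curves that are constant on each of the three blocks and zero elsewhere. Both $\psi_j^{J\setminus i}$ and $(\psi_j^J+\rho\psi_i^J)/\sqrt{1-\rho^2}$ are unit vectors of this plane orthogonal to $\psi_i^J$. They have the same sign on the block that does not touch $i$, so they are equal.

(b) For $J'\supseteq J$, the contrast $c_i^{J'}(y)$ vanishes exactly when $i\notin J$. Hence, near $y$, the algorithm removes all cuts outside $J$ first, and $|d^{|J|}|$ is bounded away from zero. By (A.1) and the minimality of $b^k$, we have $|d^{k-1}|\ge c|d^k|$ for $k\ge2$. □

**Lemma 5.** *Let $r$ be continuous and ignore all ranks $k>K$. Then*
$$r(y)=r(\Pi_{J\setminus i}\,y)\quad\text{whenever }|J|>K,\ y\in\Sigma_J,\text{ and }i\text{ is minimal for }(J,y). \tag{A.2}$$

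*Proof.* By continuity, we may assume that $0<|c_i^J(y)|<|c_j^J(y)|$ for all $j\ne i$. For $0<t\le1$, let $y_t=y-(1-t)c_i^J(y)\psi_i^J$. Then
$$|c_j^J(y_t)|\ge|c_j^J(y)|-(1-t)|c_i^J(y)|>t|c_i^J(y)|=|c_i^J(y_t)|>0 .$$
By Lemma 4(b), $\psi^{|J|}(x)=\psi_i^J$ on a ball $O\subset\mathcal F$ around $y_t$.

A line parallel to $\psi_i^J$ through a generic curve meets $\mathcal T$ in finitely many points. Since $r$ is continuous and ignores rank $|J|$, it is constant on the intersection of this line with $O$. By density, the same holds for every line parallel to $\psi_i^J$. Thus $r(y_t)$ is locally constant on $(0,1]$, and we let $t\to0$. □

Call a cut of $J$ *wide* if both adjacent blocks have length at least $3$, and *narrow* otherwise. The next lemma gives invariance on a full neighbourhood of $y$, including curves at which the cut is no longer minimal.

**Lemma 6.** *Assume (A.2), and let $|J|\ge K$ and $y\in\Sigma_J$. Let $i$ be a wide cut that is minimal for $(J,y)$, with $c_i^J(y)\ne0$. Then $r$ is invariant along $\psi_i^J$ in a neighbourhood of $y$ in $\Sigma_J$.*

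*Proof.* Let the blocks $L$ and $R$ adjacent to $i$ have lengths $p+1$ and $q+1$, with $p,q\ge2$. Property (A.2) is preserved by reversing the grid and by changing signs. We may therefore assume that $p\le q$ and $m=c_i^J(y)>0$.

*The family of curves.* Put $J'=J\cup\{i-1,i+1\}$ and $J''=(J\setminus i)\cup\{i+1\}$. For $z\in\Sigma_J$, let $x=x(z;t,s)$ be the unique curve of $\Sigma_{J'}$ that agrees with $z$ outside $L\cup R$ and satisfies
$$\big(c_{i-1}^{J'},c_i^{J'},c_{i+1}^{J'}\big)(x)=(t,t,s).$$
Its jumps at these three cuts are $t\sqrt{(p+1)/p}$, $t\sqrt2$ and $s\sqrt{(q+1)/q}$. Set $\alpha=\sqrt2+\sqrt{p/(p+1)}$ and $\gamma=\sqrt{q/(q+1)}$.

The projection $\Pi_Jx$ is the point of the line $z+\mathbb R\psi_i^J$ whose jump at $i$ is
$$F_1(t,s)=\alpha t+\gamma s.$$
The projection $\Pi_{J''}x$ is determined by $z$ and by its jump at $i+1$, which is
$$F_2(t,s)=\frac{p+1}{p+2}\,\alpha t+\frac s\gamma .$$
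These two linear forms are independent, because $\gamma^2(p+1)/(p+2)<1$.

*The other cuts.* Choose $t_0>0$ such that $x_0=x(y;t_0,t_0)$ satisfies $\Pi_Jx_0=y$. Then
$$m=\sqrt{\frac{(p+1)(q+1)}{p+q+2}}\,(\alpha+\gamma)t_0\ge\sqrt{\tfrac32}\Big(\sqrt2+2\sqrt{\tfrac23}\Big)t_0=(2+\sqrt3)t_0 .$$
Let $j\in J\setminus i$. If $j$ is not an end of $L\cup R$, then $|c_j^{J'}(x_0)|=|c_j^J(y)|\ge m$. If it is an end, (A.1) gives $c_j^{J'}(x_0)=\sqrt{1-\rho^2}\,c_j^J(y)-\rho t_0$, where $\rho^2<1/3$ because $p,q\ge2$. In both cases,
$$|c_j^{J'}(x_0)|\ge\Big(\sqrt{\tfrac23}\,(2+\sqrt3)-\tfrac1{\sqrt3}\Big)t_0>2.46\,t_0. \tag{A.3}$$

*Two ways of resolving the tie.* Let $z$ be close to $y$, and let $(t,s)$ lie in
$$\Omega=\{t_0-\eta<t<s<t_0+\eta\},$$
with $\eta$ small. By (A.3), both $i-1$ and $i$ are minimal for $(J',x)$. The coefficients of Lemma 4 for the pairs $(i-1,i)$ and $(i,i+1)$ satisfy
$$\tfrac13\le\rho_1^2=\frac{p}{2(p+1)}\le\rho_2^2=\frac q{2(q+1)}<\tfrac12 .$$
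Hence $\theta=\sqrt{(1+\rho_1)/(1-\rho_1)}$ satisfies $1.9<\theta<1+\sqrt2<2.42$.

Suppose first that $i-1$ is removed. The contrast at $i$ becomes $\theta t$. The contrast at the left end of $L$, if there is such a cut, becomes close to its value for $(J,y)$, whose modulus is at least $m$. The other contrasts do not change. So $i+1$, with contrast $s$, is now minimal, and removing it gives $\Pi_Jx$.

Suppose instead that $i$ is removed. The contrasts at $i-1$ and $i+1$ become $\theta t$ and $(s+\rho_2t)/\sqrt{1-\rho_2^2}\ge\theta t$. The others do not change. By (A.3), $i-1$ is now minimal, and removing it gives $\Pi_{J''}x$.

All four removals start from more than $K$ cuts. By (A.2), $r(\Pi_Jx)=r(\Pi_{J''}x)$ on $\Omega$. For fixed $z$, this common value is a function of $F_1$ alone and also of $F_2$ alone. It is therefore locally constant, hence constant, on $\Omega$.

Finally, $F_1(\Omega)$ is an open interval that does not depend on $z$. It contains $F_1(t_0,t_0)$, which is the jump of $y$ at $i$. This proves the lemma. □

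**Proof of Theorem 1(i).** Suppose that $r$ is not constant. Call $J$ *admissible* if $r(y)\ne r(0)$ for some $y\in\Sigma_J$. Repeated use of (A.2) shows that admissible sets of size $K$ exist. Among them, choose $J^-$ with the fewest narrow cuts.

Since $N>5(K+1)$, some block of $J^-$ has length at least $6$. Split it into two blocks of length at least $3$. The resulting set $J$ is admissible, has $K+1$ cuts, and has the same narrow cuts as $J^-$.

For $y\in\Sigma_J$, let $A(y)$ be the set of cuts that are minimal for $(J,y)$. Among the $y\in\Sigma_J$ with $r(y)\ne r(0)$, choose one for which $A=A(y)$ has the largest cardinality.

Every $i\in A$ is wide. Indeed, $J\setminus i$ is admissible by (A.2), and removing a cut never makes another cut narrow. A narrow $i$ would therefore contradict the choice of $J^-$.

Write $c_i^J(y)=s_im$ for $i\in A$, with $m\ge0$ and $s_i=\pm1$. The vectors $\psi_i^J$, $i\in A$, are independent, so their span contains a vector $\xi$ with $c_i^J(\xi)=s_i$ for all $i\in A$. Put $y_t=y+(t-m)\xi$ for $t\in\mathbb R$. Then $|c_i^J(y_t)|=|t|$ for every $i\in A$.

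The set $\{t:A(y_t)=A\}$ is thus open. Let $\Lambda$ be its component containing $m$. By Lemma 6, applied to each $i\in A$, the function $t\mapsto r(y_t)$ is locally constant on $\Lambda\setminus\{0\}$. By continuity, it is constant on the closure of $\Lambda$. At a finite endpoint $t$ of $\Lambda$, we would have $r(y_t)\ne r(0)$ and $A(y_t)\supsetneq A$, contrary to the choice of $y$. Hence $\Lambda=\mathbb R$.

If some $j\in J$ were outside $A$, the affine function $t\mapsto c_j^J(y_t)$ would have modulus greater than $|t|$ on all of $\mathbb R$. This is impossible, since an affine function is constant or has a zero. So $A=J$ and $y_0=0$. We obtain $r(y)=r(0)$, a contradiction. □

**Proof of Theorem 1(ii).** Let $m=\lfloor N/2\rfloor$, $P=\{1,3,\dots,2m-1\}$ and $Q=\{1,\dots,D\}\setminus P$. Define
$$p(x)=\max_{i\in P}|x_{i+1}-x_i|,\qquad q(x)=\min_{i\in Q}\big|(\Pi_Qx)_{i+1}-(\Pi_Qx)_i\big|,$$
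and $r=\min\{1,(q-2p)_+\}$. This function is Lipschitz and non-constant.

Let $\tilde x=\Pi_{J_K(x)}x=\sum_{k\le K}d^k(x)\psi^k(x)$, the curve obtained after $D-K=m-1$ removals. We claim that $r(x)=r(\tilde x)$.

Suppose that all the removed cuts lie in $P$. Removing one of them does not affect the contrasts at the other cuts of $P$, so the survivor has the largest jump in modulus. Hence $p(\tilde x)=p(x)$ and $q(\tilde x)=q(x)$.

Otherwise, consider the first removal of a cut of $Q$. At that moment, the current block averages differ from $\Pi_Qx$ by at most $p(x)/2$ at each point. Every contrast in $Q$ thus has modulus at least $(q(x)-p(x))/\sqrt2$. Some cut of $P$ remains, with a contrast of modulus at most $p(x)/\sqrt2$. Hence $q(x)\le2p(x)$ and $r(x)=0$. Moreover $\tilde x$ has a zero jump in $Q$, so $q(\tilde x)\le p(\tilde x)$ and $r(\tilde x)=0$. This proves the claim.

If $x$ and $x'$ have the same first $K$ breakpoints, they share $\psi^1,\dots,\psi^K$. Then $|r(x)-r(x')|\le C|\tilde x-\tilde x'|\le C\,d^B(x,x')$, with a constant depending here on $w$ and $\lambda$. If they do not, then $d^B(x,x')\ge\sqrt\lambda\min_{k\le K}w_k$, while $|r(x)-r(x')|\le1$. This gives (3.1). □

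**Proof of Theorem 1(iii).** Suppose that $r$ is $C^1$ and ignores rank $k$. Let $\Psi$ be the finite set of all vectors $\psi_i^J$, and put
$$Z(x)=\{\psi\in\Psi:\langle\nabla r(x),\psi\rangle=0\}.$$
Let $Z_0$ be a value of $Z$ with the smallest cardinality. Put $U=\{x:Z(x)=Z_0\}$ and $V=\operatorname{span}Z_0$. Near a point of $U$ we have $Z\subseteq Z_0$, so $U$ is open by minimality. By assumption,
$$\psi^k(x)\in V\quad\text{for every generic }x\in U. \tag{A.4}$$

On each ball contained in $U$, the function $r$ is invariant along $V$, and therefore so is $\nabla r$. For $x\in U$, the set $\{v\in V:\nabla r(x+v)=\nabla r(x)\}$ is closed. It is also open, because $x+v\in U$ for each of its elements. Hence $U+V=U$.

If $V=\mathcal F$, then $Z_0=\Psi$. By minimality $Z\equiv\Psi$, so $r$ is constant.

Otherwise, let $J\ne\emptyset$ be the set of positions at which some element of $V^\perp$ has a non-zero jump. The set $U\cap V^\perp$ is non-empty and open in $V^\perp$. It therefore contains a curve $y$ whose set of non-zero jumps is exactly $J$. We reach a contradiction in both possible cases.

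*Case $|J|\ge k$.* For generic $x\to y$, (A.4) gives $d^k(x)=\langle x-y,\psi^k(x)\rangle\to0$. This contradicts Lemma 4(b).

*Case $|J|<k$.* Take $J'\supset J$ with $|J'|=k$, and two consecutive cuts of $J'$ with $i\in J$ and $j\notin J$. The vector $\psi_j^{J'}$ is orthogonal to $\Sigma_J\supseteq V^\perp$, so it belongs to $V$. By Lemma 4(a), it is not orthogonal to $\psi_i^{J'}$. The line $y+\mathbb R\psi_j^{J'}\subset U\cap\Sigma_{J'}$ thus contains a curve with $c_i^{J'}=0$.

A small perturbation gives a curve of $U\cap\Sigma_{J'}$ with $0<|c_i^{J'}|<|c_l^{J'}|$ for all $l\ne i$. By Lemma 4(b), nearby generic curves have $\psi^k=\psi_i^{J'}$, so $\psi_i^{J'}\in V$ by (A.4). But $y\in V^\perp$ and $c_i^{J'}(y)\ne0$, a contradiction. □

### A.2. Proof of Theorem 2

With $h/0=\infty$, define
$$h_k=\min\Big\{1,\frac h{w_k\sqrt{1-\lambda}}\Big\},\qquad v=\prod_{k=1}^Dh_k,\qquad G=\operatorname{diag}(h_1,\dots,h_D),$$
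and
$$B(x)=v^{-1}\,\mathbb E\big[\Delta(x,\chi)\big(r(\chi)-r(x)\big)\big].$$

**Lemma 7.** *We have $MISE(H)\ge c/(1+nv)$. If $nv\ge1$, we also have $MISE(H)\ge c\,\mathbb EB(\chi)^2$.*

*Proof.* If $\Delta(x,\chi)>0$, then $|d^k(\chi)-d^k(x)|\le h_k$ for every $k$ with $h_k<1$. Summing over the finitely many bases and using (A1) gives $P(\Delta(x,\chi)>0)\le Cv$, uniformly in $x$.

Let $\nu$ be the number of indices $i$ with $\Delta(x,\chi_i)>0$. Given the design, the mean square error at $x$ equals $r(x)^2$ if $\nu=0$, and is at least $\sigma_0^2/\nu$ otherwise. By Jensen's inequality,
$$\mathbb E\big(\hat r_H(x)-r(x)\big)^2\ge\frac{\min\{\sigma_0^2,r(x)^2\}}{1+Cnv}.$$
Since $r\not\equiv0$, integration gives the first bound.

Next, we have
$$\sum_i\Delta(x,\chi_i)\big(Y_i-r(x)\big)=\big(\hat r_H(x)-r(x)\big)\sum_i\Delta(x,\chi_i).$$
Taking expectations and using the Cauchy–Schwarz inequality,
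$$n^2v^2B(x)^2\le C(nv+n^2v^2)\,\mathbb E\big(\hat r_H(x)-r(x)\big)^2 .$$
This gives the second bound. □

**Lemma 8.** *If $r$ uses rank $k$, then $MISE(H)\ge c\,h_k^4$.*

*Proof.* By Lemma 7, we may assume that $nv\ge1$. Let $\chi'$ be an independent copy of $\chi$. The symmetry of $\Delta$ gives the usual Dirichlet form identity
$$-\mathbb E\big[B(\chi)r(\chi)\big]=\frac1{2v}\,\mathbb E\big[\Delta(\chi,\chi')\big(r(\chi)-r(\chi')\big)^2\big]. \tag{A.5}$$

There is a ball $O$ of generic curves on which $r$ is not invariant along $\psi^k$. Use the basis attached to $O$ as coordinates. Choose $\phi\in C_c^\infty(O)$ with $\int r\,\partial_k\phi\ne0$. The function
$$F(z)=\int\big(r(x+z)-r(x)\big)\phi(x)\,dx$$
is smooth, and $\partial_kF(0)\ne0$. Fix a cube $I=[-\delta,\delta]^D$ so small that $|\partial_kF|\ge c$ on $I$, $\operatorname{supp}\phi+I\subset O$ and $\kappa(D\delta)>0$.

For $x\in\operatorname{supp}\phi$ and $u\in I$, we have $d^B(x,x+Gu)/h\le D\delta$. The change of variables $x'=x+Gu$ has Jacobian $v$. The right side of (A.5) is therefore at least
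$$c\int_I\int_{\operatorname{supp}\phi}\big(r(x+Gu)-r(x)\big)^2dx\,du\ \ge\ c\int_IF(Gu)^2\,du\ \ge\ c\,h_k^2 .$$
The first inequality is Cauchy–Schwarz. The second holds because $u_k\mapsto F(Gu)$ is monotone, with slope at least $ch_k$ in modulus.

Since $r$ is bounded, (A.5) yields $\mathbb EB(\chi)^2\ge ch_k^4$. Lemma 7 completes the proof. □

**Lemma 9.** *Under the assumptions of Theorem 2(iii), $MISE(H)\ge c\,h_*^3$, where $h_*=\max_kh_k$.*

*Proof.* Let $k$ satisfy $h_k=h_*$. There are finitely many ranks, so the constants may depend on $k$. By Theorem 1(iii) and Lemmas 7 and 8, we may assume that $nv\ge1$ and $h_*<\eta$, for a small fixed $\eta<\sqrt{\lambda_0}$.

Put $g=\nabla r(0)$. By Theorem 1(iii) applied to $\langle g,\cdot\rangle$, some generic curve has $g_k:=\langle g,\psi^k\rangle\ne0$. Let $\mathcal C$ be the open cone of generic curves with the same breakpoints, and use its basis as coordinates. A difference in any breakpoint forces $d^B/h\ge\sqrt{\lambda_0}/h_*>1$. Hence, for $x\in\mathcal C$,
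$$B(x)=\int\kappa(|u|_1)\mathbf 1_{\mathcal C}(x+Gu)\big(r(x+Gu)-r(x)\big)f(x+Gu)\,du .$$

*Linearization.* Put
$$B_0(x)=\int\kappa(|u|_1)\mathbf 1_{\mathcal C}(x+Gu)\langle g,Gu\rangle\,du .$$
By symmetry, $B_0(x)=0$ when $\operatorname{dist}(x,\mathcal T)>h_*$. For $\delta\ge h_*$, consider the layer
$$\mathcal L=\{x\in\mathcal C:\ |x|\le\delta,\ \operatorname{dist}(x,\mathcal T)\le h_*\}.$$
By continuity of $f$ and $\nabla r$,
$$\operatorname{vol}(\mathcal L)\le C\delta^{D-1}h_*,\qquad |B-f(0)B_0|\le\omega(\delta)h_*\ \text{ on }\mathcal L, \tag{A.6}$$
where $C$ does not depend on $\delta$, and $\omega(\delta)\to0$ as $\delta\to0$.

*A test function.* We claim that the vectors $\int_{\mathcal C}\nabla\phi$, for smooth $\phi$ compactly supported in the open unit ball, fill $\mathcal F$. They form a subspace. If $e$ is orthogonal to it, then $\partial_e\mathbf 1_{\mathcal C}=0$ as a distribution in the ball, and by scaling everywhere. So $\overline{\mathcal C}$ is invariant under translation by $\mathbb Re$.

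Write $\ell_i(x)=x_{i+1}-x_i$, and let $a$ be the value of $b^D$ on $\mathcal C$. For $i\ne a$, $x\in\mathcal C$ and $t\in\mathbb R$, we then have
$$|\ell_a(x+te)|\le|\ell_i(x+te)|.$$
If $\ell_i(e)\ne0$, choose $t$ to cancel the right side. This gives $\ell_a(x)\ell_i(e)=\ell_i(x)\ell_a(e)$ on the open set $\mathcal C$, which contradicts the independence of $\ell_a$ and $\ell_i$. So $\ell_i(e)=0$ for all $i\ne a$. Such an $i$ exists because $D\ge2$, and letting $t\to\infty$ gives $\ell_a(e)=0$. Thus $e=0$, which proves the claim.

Fix such a $\phi$ with $\int_{\mathcal C}\nabla\phi=\psi^k$, and put $\phi_\delta=\phi(\cdot/\delta)$. Then $\int_{\mathcal C}\nabla\phi_\delta=\delta^{D-1}\psi^k$.

*The bias in the layer.* Let $\mu=\int\kappa(|u|_1)u_1^2\,du>0$. Exchanging $x$ and $x+Gu$ gives
$$\begin{aligned}\int_{\mathcal C}B_0\phi_\delta&=-\frac12\int_{\mathcal C}\!\int\kappa(|u|_1)\mathbf 1_{\mathcal C}(x+Gu)\langle g,Gu\rangle\big(\phi_\delta(x+Gu)-\phi_\delta(x)\big)\,du\,dx\\&=-\frac\mu2\Big\langle G^2g,\int_{\mathcal C}\nabla\phi_\delta\Big\rangle+O_\delta(h_*^3)\\&=-\frac\mu2\,g_k\,\delta^{D-1}h_*^2+O_\delta(h_*^3).\end{aligned}$$
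The error has two sources. One is the Taylor remainder of $\phi_\delta$. The other is the removal of the indicator, which changes an integrand of size $O_\delta(h_*^2)$ on a set of $x$ of volume $O_\delta(h_*)$.

It follows that $\int_{\mathcal L}|B_0|\ge c\,\delta^{D-1}h_*^2-O_\delta(h_*^3)$, with $c$ independent of $\delta$. Using (A.6), choose first $\delta$ and then $\eta$ so small that $\int_{\mathcal L}|B|\ge ch_*^2$. Since $f$ is bounded below on $\mathcal L$, the Cauchy–Schwarz inequality gives
$$\mathbb EB(\chi)^2\ge c\,h_*^4/\operatorname{vol}(\mathcal L)\ge c\,h_*^3 .$$
Lemma 7 completes the proof. □

**Proof of Theorem 2.** For $t\in(0,1]$ and $a,m>0$, comparing $t$ with $n^{-1/(m+a)}$ shows that
$$\max\Big\{t^a,\frac1{1+nt^m}\Big\}\ge\tfrac12\,n^{-a/(m+a)}. \tag{A.7}$$

(i) By Theorem 1(i) with $K=M-1$, the operator uses some rank $k\ge M$. For non-increasing weights, $h_1\le\dots\le h_k$, so $v\le h_k^M$. Apply Lemmas 7 and 8, and (A.7) with $a=4$ and $m=M$.

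(ii) By Theorem 1(iii), every rank is used, and $v\le h_*^D$. Apply Lemmas 7 and 8, and (A.7) with $a=4$ and $m=D$. If some weight is zero, then $h_*=1$, and Lemma 8 gives $MISE(H)\ge c$.

(iii) Apply Lemmas 7 and 9, and (A.7) with $a=3$ and $m=D$. □

### A.3. Proof of Theorem 3

In model (3.2), $r(x)$ is the mean of $T$ under an exponential tilt of the law of $(S,T)$. Its first and second derivatives are multiples of cumulants of bounded variables, so they are bounded. Likewise,
$$\nabla\log f(x)=\sigma^{-2}\big(\mathbb E(S\mid\chi=x)-x\big)=O(1+|x|).$$
Assumptions (A1) and (A2) hold, so Theorem 2(iii) gives the lower bound in (i).

For the upper bound, it is enough to consider large $n$. Take $\lambda=\lambda_0$, $w_k=(1-\lambda_0)^{-1/2}$ for all $k$, and $h<\sqrt{\lambda_0}$. Then $\Delta(x,x')$ vanishes unless $x$ and $x'$ have the same breakpoints. When they do, it equals $\kappa(|x-x'|_1/h)$ in the coordinates of their common basis.

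Let $R=C\sqrt{\log n}$ satisfy $P(|\chi|>R)\le1/n$, and suppose that $Rh\le1$. Fix a generic $x$ with $|x|\le R$. On the support of $\Delta(x,\cdot)$, we have $f(x')\asymp f(x)$ and $f(x')=f(x)(1+O(Rh))$.

*Variance.* The component $\Gamma$ of $\mathcal F\setminus\mathcal T$ containing $x$ is one of finitely many open convex cones, and $x+\Gamma\subset\Gamma$. Therefore
$$\Phi(x):=\mathbb E\Delta(x,\chi)\ge c\,f(x)h^D .$$
Put $r_H(x)=\mathbb E[\Delta(x,\chi)r(\chi)]/\Phi(x)$. The centred sum $\sum_i\Delta(x,\chi_i)(Y_i-r_H(x))$ has variance at most $Cn\Phi(x)$. By Chebyshev's inequality, the denominator of $\hat r_H(x)$ is below $n\Phi(x)/2$ with probability at most $C/(n\Phi(x))$. The second moment of $\hat r_H(x)$ given the design is always bounded. Hence
$$\mathbb E\big(\hat r_H(x)-r_H(x)\big)^2\le\frac C{nf(x)h^D}.$$

*Bias.* We always have $|r_H(x)-r(x)|\le Ch$. If $\operatorname{dist}(x,\mathcal T)>h$, the kernel is symmetric about $x$, and Taylor's formula improves this bound to $CRh^2$. The remaining curves have probability at most $Ch$, by (A1).

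Integrating, we obtain
$$MISE(H)\le C\Big(h^3+R^2h^4+\frac{R^D}{nh^D}+\frac1n\Big). \tag{A.8}$$
The choice $h=n^{-1/(D+3)}$ gives the upper bound for Bagidis.

For the Euclidean distance, the kernel is symmetric about every $x$, so the term $h^3$ is absent from (A.8). The choice $h=n^{-1/(D+4)}$ gives the stated bound, since $D\ge2$.

For (ii), let $\chi$ be standard Gaussian on $\mathcal F$, and let $Y=r(\chi)+\epsilon$ with $\epsilon$ an independent standard Gaussian variable. Take $r\ne0$ smooth, with compact support disjoint from $\mathcal T$. The argument above applies unchanged. For small $h$, the function $r$ vanishes within distance $2h$ of $\mathcal T$, so the term $h^3$ is again absent. Taking $h=n^{-1/(D+4)}$ completes the proof. □
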